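\documentclass[12pt]{amsart}
\usepackage{a4wide}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\title[Investment, consumption and insurance under a guarantee]
{Optimal investment, consumption and life insurance under a contribution-dependent capital guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper characterizes optimal investment, consumption and life insurance when wealth must at all times cover a fraction of the net contributions, accumulated at a guaranteed rate. Income, interest and mortality are deterministic, and the market is any semimartingale model with an equivalent local martingale measure. For Inada utilities, under a finiteness condition and a non-degeneracy condition on the guarantee, we prove existence, uniqueness and duality with attainment. If price jumps take finitely many predictable values, as in a Poisson jump-diffusion with stochastic volatility, we obtain necessary and sufficient optimality conditions in the form of an Euler equation with two shadow prices. For power utility in a Black--Scholes market with non-zero risk premium, optimal consumption has the option based portfolio insurance form if and only if the guaranteed fraction is zero. This corrects the solution previously proposed for the rate of return guarantee.
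\end{abstract}

\maketitle

\section{Introduction}

Richard \cite{Ri} added life insurance to the consumption-investment problem of Merton \cite{Me}. A pension saver often faces a further restriction, namely that wealth stay above a floor at all times. In complete markets, He and Pag\`es \cite{HP} and El Karoui and Jeanblanc-Picqu\'e \cite{EJ} treated the zero floor in the presence of labor income. El Karoui {\it et al.} \cite{EJL} treated American guarantees for a fund by option based portfolio insurance (OBPI); see also El Karoui and Meziou \cite{EM}. In that method the unrestricted optimum is protected by an American put and is scaled up whenever the floor is reached. For incomplete semimartingale markets, the closest result is that of Mostovyi and S\^irbu \cite{MS}, who allow random income and liabilities. They express marginal utility as a deflator times a decreasing process. In all these works, as in the recent pension model of Ren {\it et al.} \cite{RWWY}, the floor does not depend on the strategy.

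A minimum rate of return guarantee is different. It applies to the net contributions, so the floor depends on past consumption and insurance. Kronborg and Steffensen \cite{KrSt} proposed an OBPI solution in the Black--Scholes market. Guambe and Kufakunesu \cite[Theorem 4.2]{GK} stated that the same construction is optimal for power utility in a jump-diffusion market with stochastic volatility, and referred to \cite{KrSt} for the proof. We take the guarantee and the OBPI strategy in the form given in \cite{GK}.

In this paper, the floor is a fraction $q\in[0,1]$ of the guaranteed account, so that $q=0$ and $q=1$ are the two guarantees of \cite{GK}. We allow general semimartingale prices and general utilities, subject to assumptions ${\bf(A_1)}$--${\bf(A_4)}$ below. Theorem \ref{duality} gives existence, uniqueness and dual attainment. Our main result, Theorem \ref{main}, assumes in addition that price jumps take finitely many predictable values, as they do in \cite{GK}. It characterizes the optimum through a shadow price $Y$ for the wealth above the floor and a second price $M\le Y$ for the guaranteed part. With $a$ the excess of the interest rate over the guaranteed rate, the central relations are
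\[
\text{marginal utility}=(1-q)Y+qM,\qquad dM=-a(Y-M)\,dt+d(\text{local martingale}).
\]
Thus, for $q=1$, the floor acts on marginal utility only through an absolutely continuous drift. The reason is that spending one unit less raises wealth and the floor by the same amount, and helps only later, through the spread $a$. This conflicts with the singular rescaling used in OBPI. Theorems \ref{jumpobpi} and \ref{bsobpi} show that, for the rate of return guarantee, Theorem 4.2 of \cite{GK} is false even in the Black--Scholes market. For $q=0$, existence and duality are known from \cite{MS}. To our knowledge the results for $q>0$ are new.

We use the duality scheme of Kramkov and Schachermayer \cite{KS1,KS2}, budget constraints indexed by stopping times as in \cite{EJ,MS}, and limits of supermartingales in the manner of F\"ollmer and Kramkov \cite{FKr}. Effective prices that involve conditional expectations of future state prices are familiar from habit formation (Detemple and Zapatero \cite{DZ}, Yu \cite{Yu}). Local martingale properties of dual optimizers in continuous models without a guarantee were obtained by Larsen and \v{Z}itkovi\'c \cite{LZ} and Gu {\it et al.} \cite{GLY}. Two further difficulties arise here. For $q=1$ the investor starts on the floor, so there is no a priori bound on the initial shadow price. Also, the guaranteed account can become negative, which creates implicit solvency constraints, and we must show that these add no term to the equation for $M$.

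Section 2 describes the market and the guarantee. Section 3 collects what we need about the problem without a guarantee. Section 4 solves the restricted problem and compares the solution with OBPI, and Section 5 concludes.

\section{The Financial Model}

Let $(\Omega,\F_T,\{\F_t\}_{0\le t\le T},\PP)$ satisfy the usual conditions, with $\F_0$ trivial. The discounted prices of the risky assets form an $\mathbb{R}^d$-valued semimartingale $S$.
\begin{itemize}
\item[${\bf(A_1)}$] The set $\mathcal{M}$ of measures $\Q\sim\PP$ under which $S$ is a local martingale is not empty.
\end{itemize}
The density process of $\Q$ is denoted by $\Lambda^\Q$. A stochastic integral $\int H\,dS$ that is bounded below is a local martingale and a supermartingale under each $\Q\in\mathcal M$ (see \cite{AS}).

The interest rate $r$, the guaranteed rate $r^{(g)}\le r$, the force of mortality $\mu\geq0$ and the income rate $\ell\ge0$ are bounded measurable functions of time. The lifetime of the policyholder is independent of the market. She starts with capital $x>0$ and chooses a consumption rate $c$, a sum insured $p$ and a portfolio $H$. Put $C=c+\mu p$. While she is alive, her wealth earns the rate $r+\mu$ and receives the net contributions $\ell-C$ and the trading gains. The guaranteed account also starts at $x$ and receives $\ell-C$, but earns the rate $r^{(g)}+\mu$. The floor is $q$ times this account.

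From now on, all amounts are divided by $\exp\int_0^t(r+\mu)\,du$, and $a:=r-r^{(g)}\ge0$. The wealth $X$, the floor $K$ and the cushion $V:=X-K$ then satisfy
\begin{equation}\label{dynamics}
\begin{aligned}
dX_t&=(\ell_t-C_t)\,dt+H_t\,dS_t, & X_0&=x,\\
dK_t&=[q(\ell_t-C_t)-a_tK_t]\,dt, & K_0&=qx,\\
dV_t&=b_t\,dt+H_t\,dS_t, & b&:=(1-q)(\ell-C)+aK.
\end{aligned}
\end{equation}
We write $g(t)=\int_t^T\ell_u\,du$ and
\[
w(t,s)=e^{-\int_t^sa_u\,du}\quad(t\le s\le T),\qquad w(t,\infty)=0.
\]

\begin{definition}
A strategy consists of progressively measurable processes $c,p\ge0$ with $\int_0^TC\,dt<\infty$ a.s., and a predictable $S$-integrable process $H$. It is \emph{admissible} if $V\ge0$ on $[0,T]$ and $X_T\ge0$. The set of admissible strategies is $\mathcal A$. Admissible strategies started at a time $t_0\in(0,T)$ from a deterministic state $(V_{t_0},K_{t_0})=(v,k)$ are defined in the same way.
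\end{definition}

If $q=1$ and $a$ vanishes on an initial interval, then $V=\int H\,dS\ge0$ there, so $V=0$ and no risk can be taken on that interval. We exclude this case.
\begin{itemize}
\item[${\bf(A_2)}$] If $q=1$, then $\int_0^ta_u\,du>0$ for every $t>0$.
\end{itemize}

Time preference and survival probabilities are absorbed into the utility functions $U_1(t,\cdot)$, $U_2(t,\cdot)$ and $U_3$. A \emph{plan} is a nonnegative triple $f=(c,p,\xi)$, with $c,p$ progressively measurable and $\xi$ an $\F_T$-measurable terminal payment. Its utility is
\begin{equation}\label{objective}
J(f)=\E\Bigl[\int_0^T\bigl(U_1(t,c_t)+\mu_tU_2(t,p_t)\bigr)dt+U_3(\xi)\Bigr].
\end{equation}
We regard plans as functions on the disjoint union of two copies of $\Omega\times[0,T]$ and one copy of $\Omega$. This space carries the finite measure $\nu$ with components $d\PP\,dt$, $\mu_t\,d\PP\,dt$ and $d\PP$. Thus $J(f)=\int U(f)\,d\nu$, with the value $-\infty$ if the negative part is not integrable. A process $\Pi$ is identified with the triple $(\Pi,\Pi,\Pi_T)$, and $\pair fh:=\int fh\,d\nu$. In particular,
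\[
\pair f\Pi=\E\Bigl[\int_0^T\Pi_tC_t\,dt+\Pi_T\xi\Bigr].
\]
Let $I=(U')^{-1}$ and $\widetilde U(y)=\sup_{z>0}(U(z)-yz)$, componentwise.
\begin{itemize}
\item[${\bf(A_3)}$] Each utility is strictly increasing, strictly concave and $C^1$ on $(0,\infty)$, with $U'(0+)=\infty$, $U'(\infty)=0$ and $U(0)=U(0+)$. For each $z>0$, the functions $U_1(\cdot,z)$ and $U_2(\cdot,z)$ are bounded and measurable.
\item[${\bf(A_4)}$] For each $y>0$ there is $\Q\in\mathcal M$ with $\int\widetilde U(y\Lambda^\Q)^+d\nu<\infty$.
\end{itemize}
Assumptions ${\bf(A_1)}$--${\bf(A_4)}$ are in force throughout. The next one is used only where stated.
\begin{itemize}
\item[${\bf(A_5)}$] There are finitely many predictable processes $\gamma^1,\dots,\gamma^n$ such that, a.s., $\Delta S_t\in\{0,\gamma^1_t,\dots,\gamma^n_t\}$ for all $t$.
\end{itemize}

In the \emph{jump-diffusion model}, the filtration is generated by a standard multidimensional Brownian motion $W$ and an independent Poisson process $N$ with deterministic integrable intensity $\lambda>0$. We put $\tilde N=N-\int\lambda\,dt$, and
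\begin{equation}\label{jd}
dS_t=S_{t-}(\alpha_t\,dt+\sigma_t\cdot dW_t+\gamma_t\,dN_t),
\end{equation}
where $\alpha$, $\sigma\ne0$ and $\gamma>-1$ are continuous adapted processes. This covers the stochastic volatility dynamics of \cite{GK}, and ${\bf(A_5)}$ holds. If $(\alpha+\gamma\lambda)/|\sigma|$ is bounded, a change of the Brownian drift gives a $\Q\in\mathcal M$ whose density has all negative moments. Then ${\bf(A_4)}$ holds for every power utility. The \emph{Black--Scholes model} is the case where $W$ is one-dimensional, $N$ is absent and $\alpha,\sigma$ are constant.

\section{The Unrestricted problem}

We rely on three known results.
\begin{itemize}
\item[(R1)] Every sequence of nonnegative measurable functions on a finite measure space has forward convex combinations that converge a.e.\ to a $[0,\infty]$-valued limit \cite[Lemma A1.1]{DS}.
\item[(R2)] For a non-empty set $\mathcal D\subset L^0_+(\nu)$, let $\mathcal D^\circ=\{f\in L^0_+(\nu):\pair fh\le1\ \text{for all }h\in\mathcal D\}$. Then $\mathcal D^{\circ\circ}$ is the smallest convex solid set that contains $\mathcal D$ and is closed in measure \cite{BS}.
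\item[(R3)] Let $G$ be c\`adl\`ag, adapted and bounded below. If $\E^\Q G_\tau\le0$ for all $\Q\in\mathcal M$ and all stopping times $\tau\le T$, then $\int_0^\cdot H\,dS\ge G$ for some $H$. This is the superhedging theorem for American claims \cite{Kr}, with the optional decomposition taken from \cite{FKa}, where $S$ need not be locally bounded.
\end{itemize}

Without a guarantee, one maximizes $J$ over
\[
\mathcal C_0=\{f\ge0:\ \pair f{\Lambda^\Q}\le x+g(0)\ \text{for all }\Q\in\mathcal M\}.
\]
The argument is standard (compare \cite{KS2}). We give it for subsets of $\mathcal C_0$, so that it also applies in Section 4.

\begin{lemma}\label{abstract}
Let $\mathcal C\subset\mathcal C_0$ be convex and closed in measure, and suppose that it contains all small positive constants. Then $J$ has a unique maximizer $\hat f$ on $\mathcal C$. Moreover, $J(\hat f)$ is finite, $\hat f>0$ a.e., and
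\begin{equation}\label{foc}
\pair f{U'(\hat f)}\le\pair{\hat f}{U'(\hat f)}<\infty,\qquad f\in\mathcal C.
\end{equation}
\end{lemma}

\begin{proof}
For $y$ and $\Q$ as in ${\bf(A_4)}$, every $f\in\mathcal C$ and every measurable set $B$,
\[
\int_BU(f)^+d\nu\le\int_B\widetilde U(y\Lambda^\Q)^+d\nu+y(x+g(0)).
\]
Since $y>0$ is arbitrary, the family $\{U(f)^+:f\in\mathcal C\}$ is uniformly integrable. Positive constants have finite utility, so the supremum is finite. By (R1), concavity and Fatou's lemma, convex combinations of a maximizing sequence converge to a finite function $\hat f\in\mathcal C$, which is a maximizer. Strict concavity gives uniqueness.

Let $f\in\mathcal C$ be bounded below by a positive constant. The quotients $[U(\hat f+\varepsilon(f-\hat f))-U(\hat f)]/\varepsilon$ have nonpositive integrals and dominate the integrable function $U(f)-U(\hat f)$. As $\varepsilon\downarrow0$ they increase to $U'(\hat f)(f-\hat f)$, which is therefore integrable with nonpositive integral. In particular $\hat f>0$. Taking two different constants for $f$ shows that $U'(\hat f)$ and $\hat fU'(\hat f)$ are integrable. A general $f$ is handled by mixing it with a constant and letting the weight of the constant tend to zero.
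\end{proof}

\subsection{The power utility case}\label{merton}
Let
\begin{equation}\label{power}
U_i(t,z)=\kappa_i(t)\frac{z^\delta}{\delta},\qquad I_i(t,y)=\Bigl(\frac{\kappa_i(t)}y\Bigr)^{\frac1{1-\delta}},\qquad \delta\in(-\infty,1)\setminus\{0\},
\end{equation}
with $\kappa_1,\kappa_2$ positive and continuous and $\kappa_3$ a positive constant. In the jump-diffusion model, consider the stochastic exponentials
\begin{equation}\label{Gamma}
\Gamma=\mathcal E\Bigl(\int\vartheta\cdot dW+\int(\psi-1)\,d\tilde N\Bigr),\qquad\psi>0.
\end{equation}
The product $\Gamma S$ is a local martingale if
\begin{equation}\label{mpr}
\alpha+\sigma\cdot\vartheta+\gamma\psi\lambda=0.
\end{equation}

For constant coefficients the solution is classical (compare \cite{Me}). Put $\vartheta=-(1-\delta)\pi^*\sigma$ and $\psi=(1+\pi^*\gamma)^{\delta-1}$, where $\pi^*$ is the unique number with $1+\pi^*\gamma>0$ for which \eqref{mpr} holds. Then $\Gamma^{-1/(1-\delta)}$ is a deterministic function of time multiplied by $\mathcal E(\pi^*\int dS/S_-)$. Choose $y^*$ so that $f^*=I(y^*\Gamma)$ satisfies $\pair{f^*}\Gamma=x+g(0)$. This plan is financed by holding the fraction $\pi^*$ of $X+g$ in the stock, and it is optimal by concavity. Note that $\vartheta\ne0$ exactly when $\alpha+\gamma\lambda\ne0$. In the Black--Scholes model,
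\begin{equation}\label{cstar}
c^*_t=I_1(t,y^*\Lambda_t),\qquad \Lambda=\mathcal E(-\theta W),\qquad\theta=\alpha/\sigma.
\end{equation}

\section{The restricted control problem}

We now study
\begin{equation}\label{problem}
u=\sup_{(c,H,p)\in\mathcal A}J(c,p,X_T).
\end{equation}

\subsection{Admissible strategies and price systems}
Call the strategy $c=p=0$, $H=0$ \emph{idle}. For $s\in[t,T]\cup\{\infty\}$ define
\[
\varphi_s(t,v,k)=v+(1-w(t,s))k+\int_t^{s\wedge T}(1-qw(u,s))\ell_u\,du.
\]
If the idle strategy starts from $(v,k)$ at time $t$, then $\varphi_s$ is its cushion at time $s\le T$, and $\varphi_\infty$ is its terminal wealth. For any strategy and $t_1\le t_2\le s\wedge T$, \eqref{dynamics} gives
\begin{equation}\label{identity}
\varphi_s(t_2,V_{t_2},K_{t_2})+\int_{t_1}^{t_2}(1-qw(u,s))C_u\,du
=\varphi_s(t_1,V_{t_1},K_{t_1})+\int_{t_1}^{t_2}H\,dS.
\end{equation}
The set of \emph{solvent} states at time $t$ is
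\[
\Sigma_t=\{(v,k):v\ge\underline v(t,k)\},\qquad \underline v(t,k):=-\min_s\varphi_s(t,0,k).
\]
The function $\underline v$ is continuous, and nonincreasing in $k$. The idle strategy is admissible from every solvent state.

A solvent state is \emph{regular} if $\varphi_s(t,v,k)>0$ whenever $w(t,s)<1$. The regular triples $(t,v,k)$ form a Borel set, which contains all those with $v\ge0$ and $k>0$. If $(v,k)$ is regular at time $t$ and $n\ge1$, then
\begin{equation}\label{tangent}
v+\varepsilon/n>\underline v(t,k-\varepsilon)\quad\text{for all small }\varepsilon>0.
\end{equation}
Indeed, this perturbation changes $\varphi_s$ by $\varepsilon[1/n-(1-w(t,s))]$. The change is positive when $1-w(t,s)<1/n$. The remaining indices $s$ form a compact set, on which $\varphi_s(t,v,k)$ is bounded away from zero.

\begin{lemma}\label{solvent}
For an admissible strategy, $\int H\,dS$ is bounded below and, a.s., $(V_t,K_t)\in\Sigma_t$ for all $t$. If also $C>0$ a.e.\ and $X_T>0$ a.s., then a.s.\ the states $(V_t,K_t)$ and $(V_{t-},K_t)$ are regular for all $t$.
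\end{lemma}

\begin{proof}
Take $t_2=s$ in \eqref{identity}, with $t_1$ the starting time. Since $V_s\ge0$, we obtain the lower bound. Fix $\Q\in\mathcal M$. The supermartingale property of $\int H\,dS$ and \eqref{identity} give
\begin{align*}
\varphi_\infty(t,V_t,K_t)&\ge\E^\Q[X_T\mid\F_t],\\
\varphi_s(t,V_t,K_t)&\ge(1-w(t_2,s))\,\E^\Q\Bigl[\int_{t_1}^{t_2}C_u\,du\Bigm|\F_t\Bigr],\qquad t\le t_1<t_2<s\le T.
\end{align*}
By right-continuity in $t$ and continuity in $s$, these inequalities hold outside one null set for all such $t,s$ and all rational $t_1,t_2$. Together with $V\ge0$, they prove solvency, and they pass to left limits in $t$.

Under the additional hypotheses, the conditional expectations are martingales with strictly positive terminal values. Hence they and their left limits are strictly positive. If $s\le T$ and $w(t,s)<1$, we can choose $t_1,t_2$ with $w(t_2,s)<1$. This proves regularity.
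\end{proof}

Because the shadow price of the cushion may be unbounded near time zero, we define it on $(0,T]$. A process is called a local (super)martingale on $(0,T]$ if its increments from each $t_0>0$ form one.

\begin{definition}\label{pairdef}
A \emph{deflator} is a nonnegative c\`adl\`ag process $Y$ on $(0,T]$ such that $Y(1+\int_{t_0}^\cdot H\,dS)$ is a supermartingale on $[t_0,T]$ whenever $t_0>0$ and the second factor is nonnegative. We put $Y_0=Y_{0+}\in[0,\infty]$.

A \emph{dual pair} $(Y,M)$ consists of a deflator $Y$, with $Y_0<\infty$ if $q<1$, and a c\`adl\`ag process $M$ on $[0,T]$ such that $0\le M\le Y$, $M_T=Y_T$, and
\[
L:=M+\int_0^\cdot a(Y-M)\,dt
\]
is a supermartingale on $[0,T]$. Its \emph{effective price} is $\Pi:=(1-q)Y+qM$, read as $M$ when $q=1$.
\end{definition}

In particular, $\Pi$ is a c\`adl\`ag supermartingale on all of $[0,T]$.

\begin{lemma}\label{calculus}
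Let $Y$ be a deflator, and consider an admissible strategy. The process $\Psi$ given by
\begin{equation}\label{Psi}
d\Psi:=d(YV)-Yb\,dt=V_-\,dY+Y_-H\,dS+d\bigl[Y,\textstyle\int H\,dS\bigr]
\end{equation}
is a local supermartingale. If $(Y,M)$ is a dual pair, then
\begin{equation}\label{product}
d(YV+MK)+\Pi C\,dt=d\Psi+K\,dL+\Pi\ell\,dt,
\end{equation}
and for strategies in $\mathcal A$ we have $Y_tV_t+M_tK_t\to x\Pi_0$ in probability as $t\downarrow0$.
\end{lemma}

\begin{proof}
Both identities follow from integration by parts and \eqref{dynamics}. For $\varepsilon>0$ let $Z=\mathcal E(\int_{t_0}^\cdot(V_-+\varepsilon)^{-1}H\,dS)$. Its jump factors are $(V+\varepsilon)/(V_-+\varepsilon)>0$, so $YZ$ is a supermartingale. Since
\[
d\Psi+\varepsilon\,dY=\frac{V_-+\varepsilon}{Z_-}\,d(YZ),
\]
the process $\Psi+\varepsilon Y$ is a local supermartingale. Thus $\Psi$ is special, and letting $\varepsilon\downarrow0$ shows that its predictable finite variation part is nonincreasing.

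The last assertion is clear if $q<1$. Let $q=1$ and $\bar a_t=\int_0^ta\,du>0$. Since $L$ is a supermartingale, $\E\int_0^TaY\,dt<\infty$, and so $\bar a_t\E Y_t\le\E\int_0^taY\,du\to0$. By \eqref{identity}, $\E^\Q V_t\le\varphi_t(0,0,x)\le(x+g(0))\bar a_t$. Hence $V_t/\bar a_t$ is bounded in probability, and $Y_tV_t\to0$.
\end{proof}

\begin{definition}\label{systemdef}
A \emph{price system} $(Y,M,R)$ consists of a dual pair and a nonnegative c\`adl\`ag process $R$ on $[0,T]$, with $R_T=0$, such that:
\begin{itemize}
\item[(P1)] $R+\int_0^\cdot\Pi\ell\,dt$ is a supermartingale;
\item[(P2)] a.s., $Y_tv+M_tk+R_t\ge0$ for all $t>0$ and $(v,k)\in\Sigma_t$;
\item[(P3)] the process
\[
\Theta:=YV+MK+R+\int_{t_0}^\cdot\Pi C\,dt
\]
is a supermartingale on $[t_0,T]$ for every admissible strategy started at $t_0\in(0,T)$ from a deterministic state. The same holds for every strategy in $\mathcal A$, with $t_0=0$ and $\Theta_0:=x\Pi_0+R_0$.
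\end{itemize}
The number $x\Pi_0+R_0$ is the \emph{cost} of the system.
\end{definition}

Price systems form a convex cone. For $\Q\in\mathcal M$ and a stopping time $\tau$ with values in $[0,T]\cup\{\infty\}$, define the \emph{elementary} system
\[
Y_t=\Lambda^\Q_t\mathbf 1_{\{\tau>t\}},\qquad M_t=Y_t\,\E^\Q[1-w(t,\tau)\mid\F_t],\qquad R_t=\E\Bigl[\int_t^T\Pi\ell\,du\Bigm|\F_t\Bigr].
\]
We check that it is a price system. Clearly $Y$ is a deflator, $0\le M\le Y$, $M_T=Y_T$, and (P1) holds. The non-adapted process $\chi_t=\mathbf 1_{\{\tau>t\}}(1-w(t,\tau))$ is absolutely continuous, with derivative $-a_t(\mathbf 1_{\{\tau>t\}}-\chi_t)$. As $M_t=\E[\Lambda^\Q_T\chi_t\mid\F_t]$, it follows that $L$ is a martingale. By Bayes' rule,
\begin{equation}\label{elementary}
\Pi_t=Y_t\,\E^\Q[1-qw(t,\tau)\mid\F_t],\qquad Y_tv+M_tk+R_t=Y_t\,\E^\Q[\varphi_\tau(t,v,k)\mid\F_t],
\end{equation}
which gives (P2). For (P3), apply \eqref{identity} on $\{\tau>t_1\}$ with $s=\tau$, between the times $t_1$ and $t_2\wedge\tau$. On $\{\tau\le t_2\}$ the first term equals $V_\tau\ge0$, and we drop it. Taking $\E^\Q[\,\cdot\mid\F_{t_1}]$ and using \eqref{elementary} yields $\E[\Theta_{t_2}\mid\F_{t_1}]\le\Theta_{t_1}$.

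Let $\mathcal C$ be the set of plans $(c,p,\xi)$ for which there is $H$ with $(c,H,p)\in\mathcal A$ and $\xi\le X_T$. Let $\mathcal D$ be the set of effective prices of those finite nonnegative combinations of elementary systems whose cost is at most one.

\begin{proposition}\label{budget}
We have $\mathcal C=\mathcal D^\circ$, and $\mathcal C$ satisfies the hypotheses of Lemma \ref{abstract}.
\end{proposition}

\begin{proof}
For $f\in\mathcal C$ and any price system, (P3) gives
\begin{equation}\label{weak}
\pair f\Pi\le\E\Theta_T\le x\Pi_0+R_0.
\end{equation}
Hence $\mathcal C\subset\mathcal D^\circ$. Conversely, let $f\in\mathcal D^\circ$. By scaling, $\pair f\Pi\le x\Pi_0+R_0$ for each elementary system. The choice $\tau=\infty$ shows that $f\in\mathcal C_0$, and in particular $\int_0^TC\,dt<\infty$ a.s. For $s\in[0,T]\cup\{\infty\}$ put
\[
G_s=\int_0^{s\wedge T}(1-qw(u,s))C_u\,du+\xi\mathbf 1_{\{s=\infty\}}-\varphi_s(0,(1-q)x,qx).
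\]
By \eqref{elementary}, $\E^\Q G_\tau\le0$ for all $\Q$ and all $\tau>0$, and $G_0\le0$. Replace $G_T$ by $G_T\vee G_\infty$. The resulting process on $[0,T]$ satisfies the hypotheses of (R3), because the choice between $T$ and $\infty$ can be made at time $T$. We obtain $H$ with $\int_0^{s\wedge T}H\,dS\ge G_s$ for all $s$. By \eqref{identity}, this means $V\ge0$ and $X_T\ge\xi$. Thus $\mathcal C=\mathcal D^\circ$, which is convex, and closed by Fatou's lemma.

Finally, if $H=0$, then \eqref{identity} gives $V_t\ge(1-qw(0,t))(x-\int_0^tC\,du)$ and $X_T\ge x-\int_0^TC\,du$. So small constants belong to $\mathcal C$.
\end{proof}

\subsection{The optimal strategy}

\begin{theorem}\label{duality}
Assume ${\bf(A_1)}$--${\bf(A_4)}$. Problem \eqref{problem} has a solution, and the optimal plan and wealth process are unique. The value is finite, and
\begin{equation}\label{dual}
u=\min\Bigl\{\int\widetilde U(\Pi)\,d\nu+x\Pi_0+R_0:\ (Y,M,R)\text{ is a price system}\Bigr\}.
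\end{equation}
A strategy $(\hat c,\hat H,\hat p)\in\mathcal A$ is optimal if and only if, for some price system, its process $\hat\Theta$ is a martingale and, $\nu$-a.e.,
\begin{equation}\label{optimal}
\hat c_t=I_1(t,\Pi_t),\qquad\hat p_t=I_2(t,\Pi_t),\qquad\hat X_T=I_3(\Pi_T).
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{weak}, $J(f)\le\int\widetilde U(\Pi)\,d\nu+x\Pi_0+R_0$ for all $f\in\mathcal C$ and all price systems. Equality holds when \eqref{optimal} is satisfied and $\hat\Theta$ is a martingale. This proves sufficiency.

Lemma \ref{abstract} and Proposition \ref{budget} give a unique optimal plan $\hat f=(\hat c,\hat p,\hat\xi)$. Any admissible strategy financing it has $\hat X_T=\hat\xi$, since $U_3$ is strictly increasing. It remains to construct the price system.

\emph{Step 1: approximation.} Let $\hat h=U'(\hat f)$ and $z=\pair{\hat f}{\hat h}\in(0,\infty)$. By \eqref{foc}, $\hat h/z\in\mathcal C^\circ=\mathcal D^{\circ\circ}$. Since $\mathcal D$ is convex, (R2) gives finite combinations $(Y^n,M^n,R^n)$ of elementary systems, of cost at most $z$, with
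\begin{equation}\label{liminf}
\liminf_n\Pi^n\ge\hat h\quad\nu\text{-a.e.}
\end{equation}
We have $R^n_0\le z$ and $M^n_0\le\Pi^n_0\le z/x$. If $q<1$, then $Y^n_0\le z/((1-q)x)$. If $q=1$, the supermartingale properties of $Y^n$ and $L^n$ give
\[
\E Y^n_t\int_0^ta\,du\le\E\int_0^TaY^n\,du\le\frac zx\Bigl(1+\int_0^Ta\,du\Bigr).
\]
By ${\bf(A_2)}$, the three sequences are therefore bounded in $L^1$ at each time $t>0$.

\emph{Step 2: passage to the limit.} By (R1), after taking common convex combinations, the three sequences converge $d\PP\,dt$-a.e., and a.s.\ at time $T$. This preserves \eqref{liminf} and the bounds. By Fubini's theorem, they converge a.s.\ at each time in a set $\mathcal T\subset(0,T]$ of full measure that contains $T$. By Fatou's lemma, the limits are supermartingales indexed by $\mathcal T$.

Take right limits along a countable dense subset of $\mathcal T$, keeping the values at $T$. This defines c\`adl\`ag supermartingales $Y$ on $(0,T]$ and $M,R$ on $[0,T]$. They agree a.s.\ with the original limits at each $t\in\mathcal T$ where the means of those limits are right-continuous. The means are monotone, so after deleting countably many points we have agreement on all of $\mathcal T$. Clearly $M\le Y$, $M_T=Y_T$, $R_T=0$, and $Y_0<\infty$ if $q<1$. Property (P2) holds at times in $\mathcal T$. It extends to all $t>0$ by right-continuity and the continuity of $\underline v$.

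Each supermartingale property in Definitions \ref{pairdef} and \ref{systemdef} has, for the $n$th system, the form
\[
\E\Bigl[G^n_t+\int_s^tF^n_u\,du\Bigm|\F_s\Bigr]\le G^n_s,\qquad G^n,F^n\ge0,
\]
where $G^n$ converges a.s.\ at times in $\mathcal T$ and $F^n$ converges a.e. By Fatou's lemma, the inequality holds in the limit for $s<t$ in $\mathcal T$. For general $s<t$, truncate both sides at a constant using Jensen's inequality, approximate $s$ and $t$ from the right within $\mathcal T$, and then remove the truncation. At $s=0$ in (P3), the required right-continuity in probability comes from Lemma \ref{calculus}. Thus $(Y,M,R)$ is a price system. Its cost is at most $z$, because $\E[x\Pi^n_t+R^n_t]\le z$ for all $n$ and $t$.

\emph{Step 3: identification.} By \eqref{liminf} and \eqref{weak},
\[
z=\pair{\hat f}{\hat h}\le\pair{\hat f}\Pi=\E\hat\Theta_T\le\hat\Theta_0\le z.
\]
Since $\hat f>0$, we get $\Pi=\hat h$, which is \eqref{optimal}. The supermartingale $\hat\Theta$ has constant mean, so it is a martingale. This proves necessity and \eqref{dual}. Finally, $Y_T>0$ implies that $Y$ is strictly positive. The processes $\hat K$ and $\hat\Theta_t=\E[\hat\Theta_T\mid\F_t]$ are determined by $\hat f$ and the price system, and hence so are $\hat V$ and $\hat X$.
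\end{proof}

The process $L$ is a martingale for elementary systems, but may acquire a decreasing part in the limit. We next locate this part, and show that it vanishes under ${\bf(A_5)}$.

\begin{proposition}\label{euler}
Take an optimal strategy and an associated price system from Theorem \ref{duality}. Let $A$ be the predictable nondecreasing process with $A_0=0$ such that $L+A$ is a local martingale. Then $dA$ is carried by $\{\hat K\le0\}$. Under ${\bf(A_5)}$, $A=0$.
\end{proposition}

\begin{proof}
\emph{Step 1: a bound for the jumps.} We choose a predictable set $\mathcal O$ and a predictable process $j\le0$ such that, on $\mathcal O$,
\begin{equation}\label{jumpbound}
\hat H\Delta S\ge j\qquad\text{and}\qquad(\hat V_-+j,\hat K)\text{ is regular}.
\end{equation}
In general, take $\mathcal O=\{\hat K>0\}$ and $j=-\hat V_-$. Under ${\bf(A_5)}$, take $\mathcal O=\Omega\times(0,T]$, and let $j$ be the minimum of $0$ and of those numbers $\hat H\gamma^i$ for which $(\hat V_-+\hat H\gamma^i,\hat K)$ is regular. By Lemma \ref{solvent}, the states $(\hat V_-,\hat K)$ and $(\hat V,\hat K)$ are always regular, so \eqref{jumpbound} holds. It suffices to show that $dA$ does not charge $\mathcal O$.

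\emph{Step 2: comparison with other strategies.} Let $dB$ be the predictable measure on $(0,T]$ for which $dY+dB$ is a local martingale differential. Fix rationals $v$, $k$ and $\eta>0$, and put
\[
\mathcal G=\mathcal O\cap\{(\omega,t):t>0,\ v-\eta+j_t>\underline v(t,k-\eta)\}.
\]
We claim that
\begin{equation}\label{local}
(v+\eta-\hat V_-)\,dB+(k+\eta-\hat K)\,dA\ge0\quad\text{on }\mathcal G.
\end{equation}
Let $t_0\in(0,T)$ be rational with $v-\eta>\underline v(t_0,k-\eta)$. Start from $(v,k)$ at time $t_0$, with $C=0$ and $H=\hat H\mathbf 1_{\mathcal G}$. Switch to the idle strategy after
\[
\tau=T\wedge\inf\{t\ge t_0:\ |V_t-v|\vee|K_t-k|\ge\eta\ \text{ or }\ v-\eta\le\underline v(t,k-\eta)\}.
\]
On $(t_0,\tau]$ we have $V_-\ge v-\eta$, $K\ge k-\eta$ and $(v-\eta,k-\eta)\in\Sigma_t$. Outside $\mathcal G$ the cushion does not jump, and on $\mathcal G$ its jump is at least $j$. So the state is solvent up to and including $\tau$, and the strategy is admissible.

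By (P3), $\Theta-\hat\Theta$ is a supermartingale on $[t_0,T]$. Integrate the indicator of $\mathcal G\cap(t_0,\tau]$ against it. On this set $H=\hat H$, so \eqref{Psi} and \eqref{product} show that
\[
\int\mathbf 1_{\mathcal G\cap(t_0,\tau]}\bigl[(V_--\hat V_-)\,dY+(K-\hat K)\,dL\bigr]
\]
is a local supermartingale. The integrands are locally bounded. Therefore $(V_--\hat V_-)\,dB+(K-\hat K)\,dA\ge0$ on $\mathcal G\cap(t_0,\tau]$. Since $V_-\le v+\eta$ and $K\le k+\eta$ there, \eqref{local} holds on this set.

As $t_0$ varies, these countably many sets cover $\mathcal G$. Indeed, let $(\omega,t)\in\mathcal G$. Then $v-\eta>\underline v(\cdot,k-\eta)$ near $t$, and the path of $\int\hat H\mathbf 1_{\mathcal G}\,dS$ has a left limit at $t$. Hence $\tau(\omega)\ge t$ for every rational $t_0<t$ close enough to $t$. This proves \eqref{local}.

\emph{Step 3: conclusion.} Fix a typical path, and let $\beta=dA/(dA+dB)\in[0,1]$. Apply \eqref{local} for all rational $v,k,\eta$ and use the continuity of $\underline v$. For $(dA+dB)$-a.e.\ $t$ in $\mathcal O$ we obtain
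\[
(v-\hat V_{t-})(1-\beta_t)+(k-\hat K_t)\beta_t\ge0\quad\text{for all real }v,k\text{ with }v+j_t>\underline v(t,k).
\]
By \eqref{jumpbound} and \eqref{tangent}, we may take $(v,k)=(\hat V_{t-}+\varepsilon/n,\hat K_t-\varepsilon)$ with $\varepsilon>0$ small. This gives $\beta_t\le1/n$ for every $n$, so $\beta_t=0$.
\end{proof}

We can now give the main result. Its conditions involve only the candidate strategy and a dual pair.

\begin{theorem}\label{main}
Assume ${\bf(A_1)}$--${\bf(A_5)}$ and let $q\in[0,1]$. Problem \eqref{problem} has a solution, with a unique plan and wealth process. A strategy $(\hat c,\hat H,\hat p)\in\mathcal A$ is optimal if and only if there is a dual pair $(Y,M)$ with the following properties.
\begin{itemize}
\item[(a)] The plan is given by \eqref{optimal}, with $\Pi=(1-q)Y+qM$.
\item[(b)] (Euler equation.) The process $M+\int_0^\cdot a(Y-M)\,dt$ is a local martingale.
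\item[(c)] (Complementary slackness.) The process $\hat\Psi$ with
\[
d\hat\Psi=d(Y\hat V)-Y\bigl[(1-q)(\ell-\hat C)+a\hat K\bigr]dt
\]
is a local martingale on $(0,T]$.
\item[(d)] (Transversality.) There is a martingale $O$ on $[0,T]$ such that, for $t\in(0,T]$,
\[
\sup_{(v,k)\in\Sigma_t}\bigl\{Y_t(\hat V_t-v)+M_t(\hat K_t-k)\bigr\}+\int_0^t\Pi\hat C\,du\le O_t.
\]
\end{itemize}
These conditions are sufficient even without ${\bf(A_5)}$.
\end{theorem}

\begin{proof}
Let the strategy be optimal, and take the price system of Theorem \ref{duality}. Then (a) holds, (b) is Proposition \ref{euler}, and (P2) gives (d) with $O=\hat\Theta$. By \eqref{product},
\[
d\hat\Psi=d\hat\Theta-\hat K\,dL-(dR+\Pi\ell\,dt).
\]
So (b) and (P1) make $\hat\Psi$ a local submartingale. By Lemma \ref{calculus} it is also a local supermartingale, which proves (c).

Conversely, assume (a)--(d), and put $\hat f=(\hat c,\hat p,\hat X_T)$. Since $(0,0)\in\Sigma_T$, (d) gives $\pair{\hat f}\Pi\le O_0<\infty$. For another strategy in $\mathcal A$, with plan $f=(c,p,X_T)$, set
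\[
\Phi=Y(V-\hat V)+M(K-\hat K)+\int_0^\cdot\Pi(C-\hat C)\,dt.
\]
By \eqref{product}, $d\Phi=d\Psi-d\hat\Psi+(K-\hat K)\,dL$, so $\Phi$ is a local supermartingale on $(0,T]$. By Lemma \ref{solvent} and (d), $\Phi+O\ge0$. Hence, for $t>0$ and $n\ge1$,
\[
\E[(\Phi_T+O_T)\wedge n]\le\E[(\Phi_t+O_t)\wedge n].
\]
By Lemma \ref{calculus}, $\Phi_t\to0$ in probability as $t\downarrow0$. Letting $t\downarrow0$ and then $n\to\infty$, we get $\E\Phi_T\le0$, that is, $\pair f\Pi\le\pair{\hat f}\Pi$. By (a) and concavity, $U(f)\le U(\hat f)+\Pi(f-\hat f)$. Integration gives $J(f)\le J(\hat f)$.
\end{proof}

In the jump-diffusion model, condition (c) leads to a more concrete description of $Y$.

\begin{corollary}\label{factor}
In the jump-diffusion model, let $(Y,M)$ be as in Theorem \ref{main}. On each interval $[t_0,T]$ with $t_0>0$ we have $Y=\Gamma D$. Here $\Gamma$ has the form \eqref{Gamma}, started at $t_0$, and satisfies \eqref{mpr}. The process $D$ is positive and nonincreasing, and $dD$ is carried by $\{\hat X=\hat K\}$. In the Black--Scholes model, $Y=\Lambda D$ on $(0,T]$ with such a $D$, and
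\begin{equation}\label{average}
M_t=\E\Bigl[\int_t^Ta_sw(t,s)Y_s\,ds+w(t,T)Y_T\Bigm|\F_t\Bigr],\qquad t>0.
\end{equation}
\end{corollary}

\begin{proof}
As $Y_T>0$, both $Y$ and $Y_-$ are strictly positive. The multiplicative decomposition \cite[Theorem II.8.21]{JS} and martingale representation give $Y=\Gamma^0D^0$ on $[t_0,T]$. Here $D^0>0$ is predictable and nonincreasing, and $\Gamma^0$ has the form \eqref{Gamma} with coefficients $\vartheta,\psi^0$. Put $dB^0=-dD^0/D^0_-$ and $\zeta=\alpha+\sigma\cdot\vartheta+\gamma\psi^0\lambda$.

For bounded predictable $\pi$ with $\pi\gamma>-1$, the process $Y\mathcal E(\int_{t_0}^\cdot\pi\,dS/S_-)$ is a supermartingale. Computing its drift gives $\pi\zeta\,dt\le dB^0$. Let $\dot B^0$ be the density of the absolutely continuous part of $dB^0$, and use $\pi=\rho\mathbf 1_{\{\rho\gamma>-1\}}$ for all rational $\rho$. We find that, a.e., $\zeta=0$ where $\gamma=0$, and $0\le-\zeta/\gamma\le\dot B^0$ elsewhere. Define
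\[
\psi=\psi^0-\frac{\zeta}{\gamma\lambda}\mathbf 1_{\{\gamma\ne0\}}\ge\psi^0.
\]
Then $(\psi-\psi^0)\lambda\,dt\le dB^0$, and $(\vartheta,\psi)$ satisfies \eqref{mpr}. With the corresponding $\Gamma$, the process
\[
D_t:=\frac{Y_t}{\Gamma_t}=D^0_t\exp\Bigl(\int_{t_0}^t(\psi-\psi^0)\lambda\,du\Bigr)\prod_{t_0<s\le t,\ \Delta N_s=1}\frac{\psi^0_s}{\psi_s}
\]
is nonincreasing.

Since $\Gamma$ and $\Gamma S$ are local martingales, $\Gamma$ is a deflator on $[t_0,T]$. Let $\hat\Psi^\Gamma$ be the process \eqref{Psi} for $\Gamma$ and the optimal strategy. Then $\Gamma\hat V\,dD=d\hat\Psi-D_-\,d\hat\Psi^\Gamma$. By (c) and Lemma \ref{calculus}, the nonincreasing process $\int\Gamma\hat V\,dD$ is a local submartingale, so it is constant.

In the Black--Scholes model the same argument, without $N$, gives $\vartheta=-\theta$. So $D=Y/\Lambda$ is nonincreasing on $(0,T]$. On $[t_0,T]$ we have $0\le L\le D_{t_0}\Lambda+\int_0^TaY\,du$, and hence $L$ is a true martingale there. Now \eqref{average} follows from $d(w(0,t)M_t)=w(0,t)(dL_t-a_tY_t\,dt)$.
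\end{proof}

\subsection{Power utility and option based portfolio insurance}
From here on the utilities are given by \eqref{power}. The OBPI strategy of \cite[Theorem 4.2]{GK} consumes $\varrho c^*$, where $c^*$ is the unrestricted optimal consumption and $\varrho$ is a running maximum. This maximum increases only at the exercise boundary of the put, and the proof of \cite[Proposition 4.1]{GK} uses that the corresponding set of times has measure zero.

Our first result excludes every such singular rescaling. It makes no assumption on which assets are traded, so it also applies when put options are added to the market, provided ${\bf(A_1)}$ and ${\bf(A_4)}$ still hold.

\begin{theorem}\label{jumpobpi}
Assume ${\bf(A_1)}$--${\bf(A_4)}$, power utility and $q=1$, and let the filtration be that of the jump-diffusion model. Let $\Gamma$ be given by \eqref{Gamma}, with $\vartheta,\psi$ bounded and predictable and $|\vartheta|$ bounded away from zero. Then the optimal consumption is not of the form $\varrho_tI_1(t,\Gamma_t)$ for any positive c\`adl\`ag process $\varrho$ of finite variation such that $d\varrho$ is a.s.\ singular with respect to $dt$.
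\end{theorem}

\begin{proof}
Suppose that it is. By Theorem \ref{duality} and right-continuity, $M=\Pi=\varrho^{\delta-1}\Gamma$ on $[0,T)$. Let $\tau$ be the first time at which $N$ jumps or $\hat K=0$, with $\tau=\infty$ if there is none.

By Proposition \ref{euler} and martingale representation, $M$ agrees before $\tau$ with a continuous It\^o process. So does $\Gamma$, and hence so does $M/\Gamma$. This ratio has finite variation on $[0,\tau\wedge T)$, so its martingale part vanishes there and it is absolutely continuous. Since $d\varrho$ is singular, the ratio is constant. Thus
\begin{equation}\label{frozen}
M=M_0\Gamma\quad\text{on }[0,\tau)\cap[0,T].
\end{equation}

For $n\ge1$, let $\PP_n\sim\PP$ give $W$ the bounded drift $n\vartheta/|\vartheta|^2$. The law of $N$ is unchanged. On $\{N_T=0\}$, the process $\log\Gamma_t-nt$ equals a bounded term plus a $\PP_n$-martingale with bounded quadratic variation, and both bounds are independent of $n$. By Doob's inequality, there is a constant $c_0$ such that each event
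\[
E_n=\{N_T=0,\ \Gamma_t\ge e^{nt-c_0}\text{ for all }t\le T\}
\]
has positive probability. On $E_n$, \eqref{frozen} and \eqref{optimal} give $\int_0^{\tau\wedge T}\hat C\,dt\le c_1/n$ for a constant $c_1$. Hence $\hat K\ge xw(0,T)-c_1/n$ on $[0,\tau\wedge T]$. For large $n$ this forces $\tau=\infty$ on $E_n$, and then
\[
\hat X_T\le I_3(M_0e^{nT-c_0})<xw(0,T)-c_1/n\le\hat K_T.
\]
This violates the guarantee.
\end{proof}

By Section \ref{merton}, the hypotheses on $\Gamma$ hold for the unrestricted optimum in every jump-diffusion model with constant coefficients and $\alpha+\gamma\lambda\ne0$. In the Black--Scholes model we can drop the singularity assumption and treat every $q$.

\begin{theorem}\label{bsobpi}
Consider the Black--Scholes model with $\theta\ne0$ and power utility, and assume ${\bf(A_2)}$. The optimal consumption equals $\varrho c^*$ a.e., for some c\`adl\`ag process $\varrho$ of finite variation, if and only if $q=0$. In that case $\varrho$ can be chosen nondecreasing, with $d\varrho$ carried by $\{\hat X=0\}$.
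\end{theorem}

\begin{proof}
If $q=0$, then $\Pi=\Lambda D$ by Corollary \ref{factor}, and we take $\varrho=(y^*/D)^{1/(1-\delta)}$. This recovers the structure found in \cite{HP,EJ}.

Let $q>0$ and suppose that $\hat c=\varrho c^*$. Write $\Q$ for the martingale measure and $m=M/\Lambda$. By Theorem \ref{main}(b), $m$ is continuous, and it is strictly positive because $M_T>0$. On $[0,T)$ we have $y^*\varrho^{\delta-1}=\Pi/\Lambda=(1-q)D+qm$, and the paths of this process are bounded and bounded away from zero. So $m$ has finite variation on each $[t_0,T]$ with $t_0>0$. By (b), $m+\int a(D-m)\,dt$ is a continuous $\Q$-local martingale, and it is therefore constant. Thus, on $(0,T]$,
\begin{equation}\label{ode}
dm=-a(D-m)\,dt,\qquad d\bigl[w(0,t)(D_t-m_t)\bigr]=w(0,t)\,dD_t.
\end{equation}

\emph{Step 1: $\hat V_T>0$ a.s.} On $\{\hat K_t>0\}$ define
\[
\zeta_t=-\frac1\theta\Bigl(\frac{\theta^2T}2+\log\frac{U_3'(\hat K_t)}{m_t}\Bigr),
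\]
and put $\zeta_t=0$ elsewhere. On $\{\hat V_T=0\}$ we have $\hat K_T=I_3(m_T\Lambda_T)>0$, that is, $W_T=\zeta_T$. The paths of $m$ and $\hat K$ are Lipschitz near $T$, by \eqref{ode} and \eqref{dynamics}. So on this event $|W_T-\zeta_{T-h}|\le h^{3/4}$ for all small $h>0$. Conditioning on $\F_{T-h}$ gives $\PP(|W_T-\zeta_{T-h}|\le h^{3/4})\le h^{1/4}$. By Fatou's lemma, $\PP(\hat V_T=0)=0$.

\emph{Step 2: the two prices merge before $T$.} The cushion is continuous, so by Step 1 it is positive near $T$, and $D$ is constant there. Since $D_T=m_T$, \eqref{ode} shows that
\[
\tau:=\inf\{t>0:D_t=m_t\}<T\quad\text{a.s.}
\]
The process $w(0,\cdot)(D-m)$ is nonnegative and nonincreasing. Hence $D=m=m_\tau$ on $(\tau,T]$, and $Y=M=\Pi=m_\tau\Lambda$ there.

On $\{\tau>0\}$, \eqref{ode} shows that $dD$ charges every interval $(t,\tau]$, so $\hat V_\tau=0$. Then $\hat K_\tau+g(\tau)=\hat X_\tau+g(\tau)>0$ by Lemma \ref{solvent}. On $\{\tau=0\}$ we have $\hat K_\tau=qx>0$. In both cases,
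\begin{equation}\label{positive}
\hat K_\tau+g(\tau)>0.
\end{equation}

\emph{Step 3: the guarantee fails after $\tau$.} Take $O$ from Theorem \ref{main}(d). Since $(0,0)\in\Sigma_t$, we have $-g(0)\le\hat X\le O/(m_\tau\Lambda)$ on $(\tau,T]$. Here $O/\Lambda$ is a $\Q$-martingale, and $\E^\Q\int_0^T\hat C\,dt<\infty$. Therefore, on each event $\{m_\tau\ge1/n\}$, the $\Q$-local martingale $\hat X+\int(\hat C-\ell)\,dt$ is a true martingale after $\tau$. For $t>\tau$ it follows that
\begin{equation}\label{wealthbound}
\hat X_t+g(t)=\E^\Q\Bigl[\int_t^T\hat C\,du+\hat X_T\Bigm|\F_t\Bigr]\le c_2\,(m_\tau\Lambda_t)^{-\frac1{1-\delta}},
\end{equation}
with a deterministic constant $c_2$.

By \eqref{positive}, for some $\varepsilon>0$ the $\F_\tau$-measurable event
\[
\{\tau\le T-\varepsilon,\ \ m_\tau\Lambda_\tau\ge\varepsilon,\ \ \varepsilon\le\hat K_\tau+g(\tau)\le1/\varepsilon\}
\]
has positive probability. Since $\theta\ne0$, the strong Markov property and the full support of Wiener measure show that its intersection with
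\[
\{\Lambda_t\ge\tfrac12\Lambda_\tau e^{n(t-\tau)}\text{ for all }t\in[\tau,T]\}
\]
has positive probability for each $n$. On this intersection $\int_\tau^T\hat C\,dt\le c_3/n$. At time $t=\tau+n^{-1/2}$, for $n\ge\varepsilon^{-2}$, \eqref{dynamics} and \eqref{wealthbound} give
\[
\hat K_t+g(t)\ge\varepsilon-c_4n^{-1/2},\qquad\hat X_t+g(t)\le c_4e^{-\sqrt n/(1-\delta)}.
\]
The constants $c_3,c_4$ are deterministic and independent of $n$. For large $n$ we obtain $\hat X_t<\hat K_t$, a contradiction.
\end{proof}

\noindent{\bf Remark.} The Black--Scholes market arises in \cite{GK} by taking constant coefficients and zero jump size, with additional independent noise in the filtration. The pair $(\Lambda D,M)$ still satisfies the conditions of Theorem \ref{main} in the larger filtration, so the optimal plan is unchanged. Theorem \ref{bsobpi} with $q=1$ is therefore a counterexample to \cite[Theorem 4.2]{GK}, in a market where the put can be replicated.

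\section{Conclusion}
We have characterized optimal investment, consumption and life insurance under a guarantee on net contributions, with deterministic income, interest and mortality. Existence, uniqueness and dual attainment hold under ${\bf(A_1)}$--${\bf(A_4)}$. Under the jump condition ${\bf(A_5)}$, optimality is equivalent to a first-order condition, an Euler equation, complementary slackness and transversality for two shadow prices. We do not obtain a closed formula for the optimal strategy. For power utility in a Black--Scholes market with non-zero risk premium, the formula suggested by option based portfolio insurance fails whenever a positive fraction of the contributions is guaranteed.

\end{document}
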